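\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Er}{\mathcal E}
\newcommand{\MT}{\mathbb T}
\newcommand{\Lm}{\Lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Largest Gains of a Reconstruction Tree\\ Match $k$-Means for Every Distribution}
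\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction trees quantize a distribution by thresholding the gains in distortion obtained by splitting the cells of a fixed partition tree. We show that these gains determine the optimal $k$-means distortion, up to a constant factor in $k$. For every distribution and every $k$, the $O(k)$ splits with the largest gains generate a partition whose distortion does not exceed that of the best $k$-point quantizer. The partitions are nested, and no approximation factor or logarithm is lost. The only hypothesis is a bounded overlap condition on the tree, which is also necessary when the cells are connected. For dyadic bisection in $\R^D$ the larger codebook costs $O(D)$ bits, and no nested scheme can improve this order. From $n$ samples on a $d$-dimensional data space, the procedure reaches the optimal $k$-means distortion up to an additive term of order $k^{1-2/d}/n$. This rate requires no margin condition and is minimax optimal among quantizers with $O(k)$ code vectors.
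\end{abstract}

\section{Introduction}

Vector quantization summarizes a distribution by finitely many code vectors. The best summary of size $k$ is given by $k$-means, but it is hard to compute, and the solutions for different $k$ need not be nested. Cecini, De Vito and Rosasco \cite{cdr} proposed a multi-scale alternative, called reconstruction trees. A tree of partitions is fixed in advance. Each cell $I$ is assigned the decrease $\eps_I^2$ in distortion produced by splitting it, and the quantizer is built from the cells whose gain exceeds a threshold. Their analysis assumes that the diameter of each cell is bounded by a power of its mass. For densities bounded above and below on a manifold, it recovers the decay rate of the optimal distortion up to a logarithmic factor.

In this paper we ask how the numbers $\eps_I$ are related to $k$-means when the distribution is arbitrary. One might expect only a weak relation. A fixed tree can cut through the natural clusters, and a single cluster can be spread over arbitrarily many scales. Nevertheless, let $V_k$ be the optimal distortion with $k$ code vectors, and let $R_N$ be the sum of all the $\eps_I^2$ except the $N$ largest. We prove that
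\[
V_{aN+1}\le R_N \qquad\text{and}\qquad R_{M(k-1)}\le V_k
\]
for all $N$, all $k$ and all distributions, where $a$ and $M$ depend only on the tree. The first inequality is elementary, and the second is our main result. Thus one sorted list of local variances gives a nested family of quantizers that matches $k$-means at every resolution, with a constant factor more cells. We also characterize the trees with connected cells that have this property, show that the factor must grow exponentially with the dimension, and derive an optimal finite sample bound.

Section~\ref{sec:vq} fixes the notation. Section~\ref{sec:alg} describes the quantizers and reviews earlier work. The hypothesis on the tree is discussed in Section~\ref{sec:ass}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, using lemmas collected in the Appendix.

\section{Quantizers \& optimal distortion}\label{sec:vq}

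The data space is a Borel set $\X\subset\R^D$ with $\diam\X\le1$, and $\rho$ is a Borel probability measure on $\X$. We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_\rho$ for the norm of $L^2(\rho;\R^D)$, and $B(z,r)$ for an open ball. A quantizer is a Borel map $P:\X\to\R^D$ with finite range. Its distortion and the optimal distortion with $k$ code vectors are
\[
\Er[P]=\int\norm{x-P(x)}^2d\rho(x),\qquad
V_k=\inf_{S\subset\R^D,\ 1\le\sharp S\le k}\int\dist(x,S)^2\,d\rho(x).
\]
For a nonempty Borel set $E\subset\X$, let $\rho_E=\rho(E)$ and let $c_E$ be the center of mass of $E$, or a fixed point of $E$ if $\rho_E=0$. When $\rho_E>0$,
\begin{equation}\label{eq:var}
\int_E\norm{x-c_E}^2d\rho=\frac1{2\rho_E}\int_E\int_E\norm{x-y}^2d\rho\,d\rho\le\frac{\rho_E}{2}(\diam E)^2 .
\end{equation}
Given a finite Borel partition $\Pi$ of $\X$, the quantizer $P_\Pi=\sum_{E\in\Pi}c_E\one_E$ has the least distortion among the maps that are constant on each element of $\Pi$.

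\section{Multi-scale quantization via sorted gains}\label{sec:alg}

\subsection{Partition trees and gains}

\begin{definition}
A partition tree $\MT$ is a sequence $\Lm_0=\{\X\},\Lm_1,\Lm_2,\dots$ of finite partitions of $\X$ into nonempty Borel sets, called cells, such that
\begin{enumerate}[a)]
\item each $I\in\Lm_j$ is the union of a family $\mathcal C(I)\subset\Lm_{j+1}$ of at most $a$ children, where $a\ge2$ is a fixed integer;
\item the diameters $h_I=\diam I$ satisfy $\max_{I\in\Lm_j}h_I\to0$ as $j\to\infty$.
\end{enumerate}
\end{definition}

Cells at different depths count as different nodes. A cell \emph{splits} if it has at least two children. For $f\in L^2(\rho;\R^D)$, let $f_I$ be the mean of $f$ on $I$ and set
\[
\Delta_If=\sum_{J\in\mathcal C(I),\ \rho_J>0}(f_J-f_I)\one_J .
\]
The operators $\Delta_I$ are mutually orthogonal projections, so that $\sum_I\norm{\Delta_If}_\rho^2\le\norm f_\rho^2$. The \emph{gain} of a cell, which is the quantity thresholded in \cite{cdr}, is
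\[
\eps_I^2=\norm{\Delta_I\id}_\rho^2=\sum_{J\in\mathcal C(I)}\rho_J\norm{c_J-c_I}^2 ,
\]
where $\id(x)=x$. It vanishes unless $I$ splits. By b), we have $\id=c_\X+\sum_I\Delta_I\id$ in $L^2(\rho;\R^D)$.

\subsection{The partition generated by the largest gains}

For a finite set $A$ of cells, let $\Pi(A)$ be the coarsest partition of $\X$ such that every child of every $I\in A$ is a union of elements of $\Pi(A)$. Any two of these children are nested or disjoint. The element of $\Pi(A)$ containing $x$ is therefore determined by the smallest such child containing $x$, if there is one. Moreover, $c_\X+\sum_{I\in A}\Delta_I\id$ is constant on each element. Hence
\begin{equation}\label{eq:easy}
\sharp\Pi(A)\le a\,\sharp A+1,\qquad \Er[P_{\Pi(A)}]\le\sum_{I\notin A}\eps_I^2 .
\end{equation}

Choose distinct cells $I_1,I_2,\dots$, each having the largest gain among those not yet chosen. For $N\ge0$ define
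\[
\Pi_N=\Pi(\{I_1,\dots,I_N\}),\qquad R_N=\sum_{I\notin\{I_1,\dots,I_N\}}\eps_I^2 .
\]
The partition $\Pi_{N+1}$ refines $\Pi_N$.

The reconstruction tree of \cite{cdr} with threshold $\eta>0$ uses the partition $\Lm_\eta=\Pi(\mathcal T_\eta)$. Here $\mathcal T_\eta$ consists of the root, the cells with $\eps_I\ge\eta$, and all their ancestors. The only change in $\Pi_N$ is that the ancestors are not added, so its elements are cells from which some subcells may have been removed. This change is needed for a comparison with $k$-means.

\begin{remark}[The cost of the ancestors]\label{rem:anc}
Consider the dyadic tree on $[0,1)$. Let $\rho$ be $\zeta$ times Lebesgue measure plus two atoms of mass $(1-\zeta)/2$, at $0$ and $2^{-L}$. Then $V_2\le\zeta$. A partition into at most $L$ dyadic intervals does not separate the atoms, so its distortion is at least $(1-\zeta)4^{-L-1}$. Letting $\zeta\to0$, we see that subtrees of bounded size cannot approximate $V_2$ within any bounded factor.
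\end{remark}

\subsection{Comparison with earlier work}

\paragraph{Tree approximation}
Reconstruction trees descend from the regression estimators of \cite{binev} and from geometric multi-resolution analysis \cite{lima}. These works, like \cite{cdr} and the analysis of random projection trees in \cite{df}, prove rates on classes of distributions. The instance-wise guarantees of \cite{bd} compare a subtree with other subtrees, which by Remark~\ref{rem:anc} is a much weaker benchmark than $V_k$. Differences of dyadic cubes were used to shorten long chains in \cite{cdpx}. The sum $\sum_I\min\{\eps_I^2,\eta^2\}$ that we estimate is the ideal risk of wavelet thresholding \cite{dj}.

\paragraph{Quantization of general measures}
For arbitrary compactly supported measures, the upper quantization dimension was determined in \cite{knz} through the numbers $\rho_Ih_I^2$. Both the upper and the lower dimension were recently determined in \cite{kes}. These results cover other distortion exponents, and \cite{kes} covers more general spaces. They describe the logarithmic order of $V_k$ as $k\to\infty$. For the quadratic distortion, the gains describe $V_k$ at each finite $k$, and in particular they control the quantization coefficients.

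\paragraph{Quadtrees and approximate Voronoi diagrams}
Given $k$ centers in fixed dimension, an approximate Voronoi diagram \cite{hp,am} partitions the space into differences of dyadic cubes, each having a $(1+\varepsilon)$-nearest center, and $O_\varepsilon(k)$ pieces suffice. Thus good partitions of the shape considered here are known to exist once a good codebook is given. We show that sorting the gains finds one without a codebook, for all $k$ at once, and without the factor $1+\varepsilon$. Quadtree approximation schemes \cite{ckss} need no extra centers, but they use randomization and dynamic programming, lose a factor $1+\varepsilon$, and do not produce nested solutions.

\paragraph{Hierarchical clustering and successive refinement}
Nested clusterings with exactly $k$ clusters can approximate $k$-means within a constant factor \cite{lin}, and in general the factor cannot be one; see \cite{ar} for this price of hierarchy. In information theory, optimal codes need not be nested \cite{ec}, but for memoryless sources and long blocks the loss is at most half a bit per sample \cite{lb}. Dithered scalar quantization with entropy coding also has a bounded loss per coordinate \cite{ziv}. Our result is a counterpart of these bounds for a deterministic, nested, fixed-rate code and a single arbitrary random vector.

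\paragraph{Learning $k$-means}
With exactly $k$ code vectors, the worst-case excess distortion on a ball of $\R^D$ is at least of order $\sqrt{k^{1-4/D}/n}$ \cite{bll}; see \cite{opt} for the optimal dependence on $k$ and $D$. Rates of order $1/n$ are known under margin conditions \cite{lev}. We obtain such a rate for all distributions by using $O(k)$ code vectors.

\section{Bounded overlap and examples}\label{sec:ass}

For $t>0$, let $\Lm[t]$ be the family of cells that have diameter at most $t$ and have no strict ancestor with this property. It is a finite partition of $\X$.

\begin{assumption}\label{ass}
There is an integer $K\ge2$ such that, for every $t>0$, each set of diameter at most $16t$ meets at most $K$ cells of $\Lm[t]$.
\end{assumption}

The assumption does not involve $\rho$. Whenever it holds, we set
\begin{equation}\label{eq:M}
M=2K\lceil6+\log_2K\rceil .
\end{equation}
To express statistical rates, we say that $(\X,\MT)$ \emph{has dimension $d$} if there are constants $C_0,C_1$ and a probability measure $\nu$ on $\X$ such that
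\begin{equation}\label{eq:dim}
\sharp\Lm[t]\le C_0t^{-d}\quad(0<t\le1),\qquad \nu(B(z,r))\le C_1r^d\quad(z\in\R^D,\ r>0).
\end{equation}
Both of the main examples in \cite{cdr} have these properties.

\begin{proposition}\label{prop:ex}
\begin{enumerate}[a)]
\item Let $\X$ be a half-open cube. The tree of dyadic cubes, and the binary tree obtained by bisecting the coordinates in cyclic order, satisfy Assumption~\ref{ass} with $K=71^D$ and have dimension $D$.
\item Let $\X$ be a compact connected smooth $d$-dimensional submanifold of $\R^D$. The tree of Christ cubes \cite{christ} used in \cite{cdr} satisfies Assumption~\ref{ass} and has dimension $d$.
\end{enumerate}
\end{proposition}

\section{Main results}\label{sec:main}

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, for every distribution $\rho$ on $\X$, every $k\ge1$ and every $\eta>0$,
\begin{equation}\label{eq:lagr}
\sum_{I\in\MT}\min\{\eps_I^2,\eta^2\}\le V_k+M(k-1)\eta^2 .
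\end{equation}
Moreover, for all $N\ge0$ and $k\ge1$,
\begin{equation}\label{eq:sand}
V_{aN+1}\le\Er[P_{\Pi_N}]\le R_N,\qquad R_{M(k-1)}\le V_k .
\end{equation}
In particular, $\Pi_{M(k-1)}$ has at most $aMk$ elements and distortion at most $V_k$.
\end{theorem}

For cyclic bisection, an index into this partition takes at most $\log_2(2M)\le6.2\,D+O(\log(2D))$ more bits than an index into the optimal codebook. The theorem also applies to the empirical measure of any $n$ points, for which at most $n-1$ gains are nonzero. Sorting them gives a deterministic hierarchical clustering that matches the optimal $k$-means cost for every $k$, using at most $aMk$ clusters.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $\rho$ be arbitrary and let $s>0$.
\begin{enumerate}[a)]
\item The reconstruction tree of \cite{cdr} satisfies $\Er[P_{\Lm_\eta}]\le\inf_k\{V_k+M(k-1)\eta^2\}$. If $V_k\le Ck^{-2s}$ for all $k$, then $\Er[P_{\Lm_\eta}]\le(C+M)\eta^{4s/(2s+1)}$.
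\item We have
\[
a^{-2s}\limsup_{k\to\infty}k^{2s}V_k\le\limsup_{N\to\infty}N^{2s}R_N\le M^{2s}\limsup_{k\to\infty}k^{2s}V_k ,
\]
and the same holds with $\liminf$ throughout.
\end{enumerate}
\end{corollary}

Part a) gives the approximation bound of \cite{cdr} at its endpoint exponent, with no lower bound on the masses of the cells. Part b) determines, up to constants, the upper and lower quantization coefficients of any compactly supported measure on $\R^D$.

\subsection{Finite sample bounds}

Suppose that $\rho$ is known through $2n$ independent samples. Fix $k\ge1$ and $t>0$ with $\sharp\Lm[t]\le k$. Let $\wh\eps_I^{\,2}$ be the gains of the empirical measure of the first $n$ samples. Let $\wh A$ consist of
\begin{enumerate}[i)]
\item all the splitting cells with $h_I>t$;
\item the $5Mk$ splitting cells with $h_I\le t$ that have the largest $\wh\eps_I$, or all of them if there are fewer. Ties are broken by a fixed enumeration.
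\end{enumerate}
The quantizer $\wh P$ maps each $E\in\Pi(\wh A)$ to the average of those of the last $n$ samples that lie in $E$, or to a fixed point of $E$ if there are none.

\begin{theorem}\label{stat}
Under Assumption~\ref{ass}, $\wh P$ has at most $6aMk$ code vectors, and for every $\rho$
\begin{equation}\label{eq:oracle}
\E\,\Er[\wh P]\le V_k+C\,\frac{kt^2}{n},
\end{equation}
where $C$ depends only on $a$ and $K$. If $(\X,\MT)$ has dimension $d$, the choice $t=(C_0/k)^{1/d}$ gives
\[
\E\,\Er[\wh P]\le V_k+C\,C_0^{2/d}\,\frac{k^{1-2/d}}n .
\]
\end{theorem}

The constant in front of $V_k$ is one. The remainder cannot be improved by any method that uses a comparable number of code vectors.

\begin{proposition}\label{minimax}
Let $(\X,\MT)$ have dimension $d$, and let $2\le k\le n$ and $L\ge1$. Every quantizer $\widetilde P$ that is computed from $n$ samples and has at most $Lk$ code vectors satisfies
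\[
\sup_\rho\big(\E\,\Er[\widetilde P]-V_k\big)\ge\frac{(2C_1L)^{-2/d}}{6e}\,\frac{k^{1-2/d}}n .
\]
\end{proposition}

\subsection{Sharpness}

Bounded overlap is the exact hypothesis for Theorem~\ref{main} when the cells are connected.

\begin{theorem}\label{nec}
If all the cells of $\MT$ are connected, the following are equivalent.
\begin{enumerate}[i)]
\item Assumption~\ref{ass} holds for some $K$.
\item There is an integer $M'$ such that $R_{M'(k-1)}\le V_k$ for all $\rho$ and $k$.
\item There are $N$ and $C$ such that $R_N\le CV_2$ for all $\rho$.
\end{enumerate}
\end{theorem}

Finally, a loss of order $D$ bits is unavoidable for nested partitions. This is so even if they have arbitrary shapes and are designed with full knowledge of $\rho$. The next statement is a one-shot form of the failure of successive refinement \cite{ec}.

\begin{proposition}\label{expo}
There is $c>0$ such that, for all large $D$, there exist a finitely supported $\rho$ on $\R^D$ and integers $k_1<k_2$ with the following property. If the partition $\Gamma_2$ refines the partition $\Gamma_1$, and $\sharp\Gamma_i\le e^{cD}k_i$ for $i=1,2$, then $\Er[P_{\Gamma_i}]\ge1.3\,V_{k_i}>0$ for some $i$.
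\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Prop.~\ref{prop:ex}]
For $t\ge\diam\X$ the partition $\Lm[t]$ has a single cell, so let $t<\diam\X$. In both parts $\nu$ is the normalized volume.

a) The dyadic cubes in $\Lm[t]$ have a common diameter $h\in(t/2,t]$ and volume $h^DD^{-D/2}$. There are at most $(2/t)^D$ of them. Those meeting a set of diameter at most $16t$ have a union of diameter at most $34h$. The unit ball has volume at most $(2\pi e/D)^{D/2}$. By the isodiametric inequality, there are thus at most $(17\sqrt{2\pi e})^D\le71^D$ such cubes. Every dyadic cube is a cell of the bisection tree, so the partition $\Lm[t]$ of that tree is coarser and obeys the same bounds.

b) There are constants $c>0$, $C\ge1$ and $b>1$ such that every cell of depth $j$ has diameter at most $Cb^{-j}$ and volume at least $cb^{-jd}$ \cite{christ,cdr}. Take the least $j$ with $Cb^{-j}\le t$. Each cell of $\Lm[t]$ contains a cell of depth $j$, and hence has volume at least $c't^d$. The geodesic and Euclidean distances on $\X$ are equivalent, so a subset of $\X$ of diameter $r$ has volume at most $C'r^d$. This gives \eqref{eq:dim}. It also gives Assumption~\ref{ass}, since the cells of $\Lm[t]$ meeting a set of diameter at most $16t$ have a union of diameter at most $18t$.
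\end{proof}

The proof of Theorem~\ref{main} writes $\id=f+g$, where $g$ is a modified nearest-center map. The part $f$ is controlled by orthogonality, with no loss. The coefficients of $g$ decay geometrically, in groups whose size is proportional to the number of centers. The first step is a form of the micro-macro inequality of \cite{glp}.

\begin{proof}[Proof of Thm.~\ref{main}]
Set $\theta=M\eta^2$, and let $S_0\subset\R^D$ be any nonempty set of at most $k$ points.

\emph{A) Completing the codebook.} Starting from $S=S_0$, add one point at a time, as long as some point decreases $\int\dist(x,S)^2d\rho$ by more than $\theta$. The process stops at a finite set $S$. With $\delta(x)=\dist(x,S)$,
\begin{equation}\label{eq:budget}
\int\delta^2d\rho+\theta(\sharp S-1)\le\int\dist(x,S_0)^2d\rho+\theta(k-1).
\end{equation}
For every Borel set $E\subset\X$ and every $s>0$,
\begin{equation}\label{eq:light}
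\diam E\le s\le\inf_E\delta\qquad\Longrightarrow\qquad\rho_E\le2\theta/s^2 .
\end{equation}
Indeed, by \eqref{eq:var}, adding $c_E$ to $S$ would decrease the distortion by at least $\rho_Es^2/2$.

\emph{B) Decomposition.} Let $g$ be the map of Lemma~\ref{lem:g} and set $f=\id-g$. Then
\begin{equation}\label{eq:f}
\sum_I\norm{\Delta_If}_\rho^2\le\norm f_\rho^2\le\int\delta^2d\rho .
\end{equation}
Fix a cell $I$, and put $\gamma=\min\{\eps_I,\eta\}$, $\alpha=\norm{\Delta_If}_\rho$ and $\beta=\norm{\Delta_Ig}_\rho$. We have $\gamma\le\alpha+\beta$. If $\gamma>\alpha$, then $\gamma^2-\alpha^2=(\gamma+\alpha)(\gamma-\alpha)\le2\eta\beta$. Hence in all cases
\begin{equation}\label{eq:split}
\min\{\eps_I^2,\eta^2\}\le\norm{\Delta_If}_\rho^2+\min\{\eta^2,2\eta\norm{\Delta_Ig}_\rho\}.
\end{equation}

\emph{C) The coefficients of $g$.} By Lemma~\ref{lem:decay}, the cells with $\Delta_Ig\ne0$ can be labelled by integers $\ell\ge0$ so that each label is used at most $K(\sharp S-1)$ times, and $\norm{\Delta_Ig}_\rho\le2^{7-\ell}\sqrt{K\theta}$ whenever $\ell\ge5$. Set $Q=2^8\sqrt{KM}$. For a cell with label $\ell$, the last term in \eqref{eq:split} is at most $\eta^2\min\{1,2^{-\ell}Q\}$. This also holds for $\ell\le4$, since then $2^{-\ell}Q\ge1$.

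Write $\log_2Q=\ell_0+\varphi$, with $\ell_0$ an integer and $0\le\varphi<1$. Since $2^\varphi\le1+\varphi$,
\[
\sum_{\ell\ge0}\min\{1,2^{-\ell}Q\}=\ell_0+1+2^\varphi\le2+\log_2Q .
\]
By \eqref{eq:M}, the ratio $\mu=M/K$ is at least $12+2\log_2K$, so that
\[
2+\log_2Q=10+\log_2K+\tfrac12\log_2\mu\le4+\tfrac12\mu+\tfrac12\log_2\mu\le\mu .
\]
Therefore
\begin{equation}\label{eq:g}
\sum_I\min\{\eta^2,2\eta\norm{\Delta_Ig}_\rho\}\le K\mu\,\eta^2(\sharp S-1)=\theta(\sharp S-1).
\end{equation}

\emph{D) Conclusion.} Sum \eqref{eq:split} over $I$ and use \eqref{eq:f}, \eqref{eq:g} and \eqref{eq:budget}. Taking the infimum over $S_0$ gives \eqref{eq:lagr}.

The first two inequalities in \eqref{eq:sand} follow from \eqref{eq:easy}. For the third, let $N=M(k-1)$ and $\eta=\eps_{I_{N+1}}$. If $\eta=0$, then $R_N=0$. Otherwise \eqref{eq:lagr} reads $N\eta^2+R_N\le V_k+N\eta^2$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
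By \eqref{eq:easy}, $\Er[P_{\Lm_\eta}]\le\sum_{\eps_I<\eta}\eps_I^2$, so the first claim in a) follows from \eqref{eq:lagr}. For the second, take $k=\lceil\eta^{-2/(2s+1)}\rceil$. Part b) follows from \eqref{eq:sand}, since $V_k$ and $R_N$ are nonincreasing.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{stat}]
Here $C$ denotes constants depending only on $a$ and $K$. By Lemma~\ref{lem:branch} with $B=\X$, at most $k-1$ splitting cells have $h_I>t$. Thus $\sharp\Pi(\wh A)\le a(k-1+5Mk)+1\le6aMk$.

\emph{A) The code vectors.} If $\norm{x-y}>t$, the deepest cell containing both $x$ and $y$ splits and has diameter greater than $t$, so it belongs to $\wh A$. Hence every element of $\Pi(\wh A)$ has diameter at most $t$. If $\widetilde c_E$ is the value of $\wh P$ on $E$, then
\[
\Er[\wh P]=\Er[P_{\Pi(\wh A)}]+\sum_{E\in\Pi(\wh A)}\rho_E\norm{\widetilde c_E-c_E}^2 .
\]
Conditionally on the first $n$ samples, Lemma~\ref{lem:mom} bounds the expectation of the last sum by $Ckt^2/n$.

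\emph{B) The selected cells.} Let $\mathcal I$ be the set of splitting cells with $h_I\le t$. Put $m=Mk$, $\wh B=\wh A\cap\mathcal I$, $B^*=\{I_1,\dots,I_m\}\cap\mathcal I$ and $\xi_I=|\wh\eps_I-\eps_I|$. We claim that
\begin{equation}\label{eq:sel}
\Er[P_{\Pi(\wh A)}]\le\sum_{I\in\mathcal I\setminus\wh B}\eps_I^2\le V_k+2\sum_{I\in\wh B\cup B^*}\xi_I^2 .
\end{equation}
The first inequality is \eqref{eq:easy}. The second is trivial if $\wh B=\mathcal I$. Otherwise $\sharp\wh B=5m$, and we set $\tau=\min_{I\in\wh B}\wh\eps_I$. The set $B^*\setminus\wh B$ has at most $m$ cells, each with $\eps_I^2\le2\tau^2+2\xi_I^2$. The set $\wh B\setminus B^*$ has at least $4m$ cells, each with $\eps_I^2\ge\tau^2/2-\xi_I^2$. The terms in $\tau^2$ therefore contribute at most zero to
\[
\sum_{\mathcal I\setminus\wh B}\eps_I^2-\sum_{\mathcal I\setminus B^*}\eps_I^2
=\sum_{B^*\setminus\wh B}\eps_I^2-\sum_{\wh B\setminus B^*}\eps_I^2\le2\sum_{\wh B\cup B^*}\xi_I^2 .
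\]
By Theorem~\ref{main}, $\sum_{\mathcal I\setminus B^*}\eps_I^2\le R_m\le V_k$, and the claim follows.

\emph{C) The noise.} Assumption~\ref{ass} gives $\sharp\Lm[s/16]\le K\,\sharp\Lm[s]$ for all $s>0$. By Lemma~\ref{lem:branch}, at most $kK^{j+1}$ splitting cells satisfy $16^{-j-1}t<h_I\le16^{-j}t$. As $j$ ranges over $0,1,\dots$, these classes cover $\mathcal I$. Let $p$ be the least integer with $256^p\ge2K$. By Lemma~\ref{lem:mom},
\[
\E\sum_{I\in\mathcal I}\xi_I^{2p}\le C\sum_{j\ge0}kK^{j+1}\Big(\frac{256^{-j}t^2}n\Big)^p\le Ck\Big(\frac{t^2}n\Big)^p .
\]
The H\"older and Jensen inequalities give
\[
\E\sum_{I\in\wh B\cup B^*}\xi_I^2\le(6m)^{1-1/p}\Big(\E\sum_{I\in\mathcal I}\xi_I^{2p}\Big)^{1/p}\le C\frac{kt^2}n .
\]
Together with A) and \eqref{eq:sel}, this proves \eqref{eq:oracle}. The choice $t=(C_0/k)^{1/d}$ is admissible by \eqref{eq:dim} and because $\sharp\Lm[t]=1$ for $t\ge1$.
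\end{proof}

\begin{proof}[Proof of Prop.~\ref{minimax}]
Draw $Z_1,\dots,Z_k$ independently from $\nu$. Let $\rho$ put mass $1/(n+1)$ on each of $Z_1,\dots,Z_{k-1}$ and the remaining mass on $Z_k$. Then $V_k=0$. Generate the sample by drawing $n$ indices with these probabilities. An index $i<k$ is never drawn with probability $(1-\frac1{n+1})^n\ge1/e$. On this event, $Z_i$ has law $\nu$ and is independent of $\widetilde P$. By \eqref{eq:dim}, with conditional probability at least $1/2$ it lies at distance at least $r=(2C_1Lk)^{-1/d}$ from all the code vectors. The average of $\E\,\Er[\widetilde P]$ over $Z_1,\dots,Z_k$ is therefore at least
\[
\frac{k-1}{n+1}\,\frac{r^2}{2e}\ge\frac{k\,r^2}{6en}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{nec}]
Theorem~\ref{main} gives i)$\Rightarrow$ii), and ii)$\Rightarrow$iii) is clear. Suppose that iii) holds and i) fails. Let $m=N+1$, and fix $0<\zeta\le1/8$ with $128\,mC\zeta^2<1$. There is an integer $G=G(D,\zeta)$ such that every set of diameter at most $16t$ is a union of $G$ sets of diameter at most $\zeta t$. Hence, as $t$ varies, sets of diameter at most $\zeta t$ meet arbitrarily many cells of $\Lm[t]$.

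By Lemma~\ref{lem:branch}, we can find $t$ and a set $B$ with $\diam B\le\zeta t$ such that more than $Gm^2$ cells of diameter greater than $t$ have two children meeting $B$. Among these cells, either $Gm$ are pairwise disjoint or $m$ form a chain. In each case we construct $\rho$ with $V_2\le\zeta^2t^2$ and with $m$ gains of size at least $t^2/(128m)$. Then $R_N\ge t^2/(128m)>CV_2$, a contradiction.

\emph{Disjoint cells $H_1,\dots,H_{Gm}$.} Pick $x_i\in H_i\cap B$. Since $H_i$ is connected and has diameter greater than $t$, it contains a point $y_i$ with $\norm{x_i-y_i}=t/2$. The $y_i$ lie in a set of diameter at most $2t$, so $m$ of them, say $y_1,\dots,y_m$, lie in a set of diameter at most $\zeta t$. Let $\rho$ be uniform on $x_1,y_1,\dots,x_m,y_m$. Then $V_2\le\zeta^2t^2$. The deepest cell containing both $x_i$ and $y_i$ lies in $H_i$ and has gain $t^2/(16m)$.

\emph{A chain $H_1\supset\dots\supset H_m$.} There is $y\in H_m$ with $\dist(y,B)\ge t/2-\zeta t$. Pick $x_i\in B$ in a child $J_i$ of $H_i$ that does not contain $y$. The $J_i$ are pairwise disjoint. Let $\rho$ put mass $1/2$ on $y$ and $1/(2m)$ on each $x_i$, so that $V_2\le\zeta^2t^2$ and $c_{J_i}=x_i$. The point $y$ has weight at least $1/2$ in $c_{H_i}$, whence $\norm{c_{H_i}-x_i}\ge t/4-\zeta t\ge t/8$. Thus $\eps_{H_i}^2\ge t^2/(128m)$.
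\end{proof}

\begin{proof}[Proof of Prop.~\ref{expo}]
The statement is invariant under rescaling, so we ignore the normalization of the diameter. Let $\zeta=1/100$, $D'=\lfloor D/2\rfloor$ and $q=\lfloor e^{\zeta^2D'/8}\rfloor$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_1,\dots,v_{q^2}\in\R^{D'}$ with $|\langle v_i,v_j\rangle|\le\zeta$ for $i\ne j$.

Let $\rho$ be the law of $(v_U,\sqrt2\,v_W)$, where $U$ and $W$ are independent and uniform on $\{1,\dots,q\}$ and $\{1,\dots,q^2\}$. Take $k_1=q$ and $k_2=q^2$. The codebooks $\{(v_i,0)\}_{i\le q}$ and $\{(0,\sqrt2v_j)\}_{j\le q^2}$ give $V_{k_1}\le2$ and $V_{k_2}\le1$. Both distortions are positive, since $\rho$ has $q^3$ atoms.

For a partition $\Gamma$, set
\[
\alpha(\Gamma)=\sum_{E\in\Gamma}\max_i\rho(E\cap\{U=i\}),\qquad
\beta(\Gamma)=\sum_{E\in\Gamma}\max_j\rho(E\cap\{W=j\}).
\]
Every probability vector $(p_i)$ satisfies $\norm{\sum_ip_iv_i}^2\le\max_ip_i+\zeta$. Hence
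\[
\Er[P_\Gamma]=3-\sum_{E\in\Gamma}\rho_E\norm{c_E}^2\ge3-\alpha(\Gamma)-2\beta(\Gamma)-3\zeta .
\]
Clearly $\beta(\Gamma)\le\sharp\Gamma/q^2$, and inclusion-exclusion gives $\alpha(\Gamma)+\beta(\Gamma)\le1+\sharp\Gamma/q^3$. Suppose that $\Gamma_2$ refines $\Gamma_1$ and $\sharp\Gamma_i\le\zeta qk_i$. Then $\alpha(\Gamma_1)\le\alpha(\Gamma_2)$, and so
\[
\Er[P_{\Gamma_1}]\ge3-\alpha(\Gamma_2)-5\zeta,\qquad \Er[P_{\Gamma_2}]\ge1+\alpha(\Gamma_2)-5\zeta .
\]
The sum of the two distortions is at least $3.9\ge1.3\,(V_{k_1}+V_{k_2})$. Finally, $\zeta q\ge e^{cD}$ for an absolute $c>0$ and all large $D$.
\end{proof}

\section{Conclusions}

For a partition tree with bounded overlap, the tail sums of the sorted gains coincide with the $k$-means distortions up to a constant factor in the index, whatever the distribution. Once the ancestors of the selected cells are omitted, reconstruction trees therefore compete with optimal quantizers on every instance. With a constant factor more cells they can also be learned at the optimal fast rate.

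We have not determined the best number of extra bits per coordinate, and our upper and lower constants are far apart. The proof also relies on orthogonality, so it leaves open the case of other powers of the distance.

\appendix

\section{Further proofs}

\subsection{Counting branching cells}

\begin{lemma}\label{lem:branch}
Suppose that a set $B$ meets exactly $m\ge1$ cells of $\Lm[t]$. The number of cells with $h_I>t$ that have at least two children meeting $B$ is between $(m-1)/(a-1)$ and $m-1$.
\end{lemma}

\begin{proof}
Consider the cells that meet $B$ and either belong to $\Lm[t]$ or have diameter greater than $t$. They form a finite rooted tree, whose leaves are the $m$ given cells. If the internal node $I$ has $m_I$ children in this tree, then $1\le m_I\le a$ and $\sum_I(m_I-1)=m-1$.
\end{proof}

\subsection{The modified nearest-center map}

Let $S\subset\R^D$ be finite and nonempty, let $\delta=\dist(\cdot,S)$, and let $\pi:\X\to S$ select a nearest point. Put $u_I=\diam\pi(I)$. A cell is \emph{far} if $h_I\le\inf_I\delta$.

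The map $\pi$ has nonzero coefficients along the Voronoi boundaries at all scales. As in approximate Voronoi diagrams \cite{hp,am}, we replace it by a map that is constant on far cells. Moving its values towards the centers of mass avoids any increase in distortion.

\begin{lemma}\label{lem:g}
There is a bounded Borel map $g:\X\to\R^D$, constant on every far cell, such that
\[
\norm{\id-g}_\rho^2\le\int\delta^2d\rho,\qquad \diam g(I)\le(1+2\sqrt2)\,u_I\quad\text{for all }I\in\MT .
\]
\end{lemma}

\begin{proof}
Descendants of far cells are far. Let $\mathcal W$ be the family of far cells with no far strict ancestor. It is countable and disjoint. It covers $\X\setminus S$, since a cell containing $x$ is far as soon as its diameter is at most $\delta(x)/2$. At the points not covered by $\mathcal W$, set $g(x)=x=\pi(x)$.

Fix $W\in\mathcal W$ and $z\in\pi(W)$. If $\rho_W=0$, set $g=z$ on $W$. Otherwise define $m,v\ge0$ by
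\[
m^2=\frac1{\rho_W}\int_W\delta^2d\rho,\qquad v^2=\frac1{\rho_W}\int_W\norm{x-c_W}^2d\rho .
\]
By \eqref{eq:var}, $v^2\le h_W^2/2\le m^2/2$, so that $r=\sqrt{m^2-v^2}\ge m/\sqrt2$. On $W$ we have $\norm{x-z}\le\delta(x)+u_W$. Minkowski's inequality gives $v^2+\norm{c_W-z}^2\le(m+u_W)^2$, that is,
\[
\norm{c_W-z}^2\le r^2+2mu_W+u_W^2\le(r+\sqrt2\,u_W)^2 .
\]
There is thus a point $q$ with $\norm{q-c_W}\le r$ and $\norm{q-z}\le\sqrt2\,u_W$. Set $g=q$ on $W$. Then
\[
\int_W\norm{x-g(x)}^2d\rho\le\rho_W(v^2+r^2)=\int_W\delta^2d\rho ,
\]
and summing over $W$ gives the first inequality.

The second inequality is trivial for far cells. If $I$ is not far, every $W\in\mathcal W$ meeting $I$ is a descendant of $I$. Hence every point of $g(I)$ is within $\sqrt2\,u_I$ of $\pi(I)$.
\end{proof}

\subsection{Geometric decay of the coefficients}

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{ass} hold, let $S$ satisfy \eqref{eq:light}, and let $g$ be as in Lemma~\ref{lem:g}. The cells with $\Delta_Ig\ne0$ can be labelled by integers $\ell\ge0$ so that each label is used at most $K(\sharp S-1)$ times, and every cell with label $\ell\ge5$ satisfies
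\[
\norm{\Delta_Ig}_\rho\le2^{7-\ell}\sqrt{K\theta}.
\]
\end{lemma}

\begin{proof}
Order $S=\{z_1,z_2,\dots\}$ by farthest-first traversal \cite{gon}, so that each $z_i$ maximizes the distance to its predecessors. Denote this distance by $\tau(z_i)$, with $\tau(z_1)=\infty$. The sequence $\tau(z_i)$ is nonincreasing. For every $s>0$, each point of $S$ is at distance less than $s$ from $\{w\in S:\tau(w)\ge s\}$.

\emph{Assigning a center.} Let $\Delta_Ig\ne0$, and write $u=u_I$ and $h=h_I$. Then $I$ splits, it is not far, and $u>0$. Choose $z,z'\in\pi(I)$ with $\norm{z-z'}=u$. Choose $w,w'\in S$ with
\[
\tau(w),\tau(w')\ge u/5,\qquad \norm{w-z}<u/5,\qquad \norm{w'-z'}<u/5 .
\]
Then $0<\norm{w-w'}<7u/5$. By symmetry we may assume that $w$ comes after $w'$. Thus $w\ne z_1$, and $\tau=\tau(w)$ satisfies
\begin{equation}\label{eq:tau}
u/5\le\tau<7u/5 .
\end{equation}
Since $I$ is not far, $\delta<2h$ on $I$. Hence $u<5h$ and $\tau<7h$. Write $z=\pi(y)$ with $y\in I$. For every $x\in I$,
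\begin{subequations}
\begin{align}
\norm{x-w}&\le\norm{x-y}+\delta(y)+u/5<4h,\label{eq:near}\\
\norm{x-w}&\le\delta(x)+\norm{\pi(x)-z}+u/5\le\delta(x)+6\tau.\label{eq:delta}
\end{align}
\end{subequations}

\emph{Assigning a label.} Let $I'$ be a child of $I$ at minimal distance from $w$, and set $r=\dist(w,I\setminus I')$. The label of $I$ is the least integer $\ell\ge0$ with $r<2^\ell\tau$. The ball $B(w,2^\ell\tau)$ meets both $I'$ and another child of $I$. Moreover $2^\ell\tau<8h$. For $\ell=0$ this follows from $\tau<7h$, and for $\ell\ge1$ it follows from $2^\ell\tau\le2r$ and \eqref{eq:near}.

With $t=2^\ell\tau/8$, the ball has diameter $16t$, and $h_I>t$. Both $t$ and the ball depend only on the pair $(w,\ell)$. By Assumption~\ref{ass} and Lemma~\ref{lem:branch}, at most $K-1$ cells are assigned to each pair. There are $\sharp S-1$ choices of $w$, which proves the first claim.

\emph{Bounding the coefficient.} Let $\ell\ge5$, so that $r\ge2^{\ell-1}\tau\ge16\tau$. By \eqref{eq:delta}, $\delta(x)\ge\norm{x-w}/2$ on $I\setminus I'$. This set is the union of the shells
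\[
F_i=\{x\in I\setminus I':\ 2^ir\le\norm{x-w}<2^{i+1}r\},\qquad i\ge0 .
\]
With $s_i=2^{i-1}r$, we have $\diam F_i\le8s_i$ and $\delta\ge s_i$ on $F_i$. The partition $\Lm[s_i]$ cuts $F_i$ into at most $K$ pieces, and \eqref{eq:light} applies to each of them. Therefore
\[
\rho(I\setminus I')\le\sum_{i\ge0}\frac{2K\theta}{s_i^2}=\frac{32K\theta}{3r^2}.
\]
Let $q=g_{I'}$, or any point of $g(I)$ if $\rho_{I'}=0$. The mean $g_I$ minimizes $y\mapsto\sum_{J\in\mathcal C(I)}\rho_J\norm{g_J-y}^2$. The points $g_J$ and $q$ lie in the closed convex hull of $g(I)$. Using Lemma~\ref{lem:g}, the bound $(1+2\sqrt2)^2\le15$ and \eqref{eq:tau}, we get
\[
\norm{\Delta_Ig}_\rho^2\le\sum_{J\in\mathcal C(I)}\rho_J\norm{g_J-q}^2\le15u^2\rho(I\setminus I')
\le4000\,K\theta\,\frac{\tau^2}{r^2}\le16000\cdot4^{-\ell}K\theta .
\]
Since $16000\le2^{14}$, the proof is complete.
\end{proof}

\section{Auxiliary results}

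We use the following case of Rosenthal's inequality in Hilbert spaces, see \cite{pin}. Let $Y_1,\dots,Y_n$ be independent centered random vectors with $\norm{Y_i}\le1$ and $\sum_i\E\norm{Y_i}^2\le\mu$. For every $p\ge1$,
\begin{equation}\label{eq:ros}
\E\Big\lVert\sum_iY_i\Big\rVert^{2p}\le C_p(\mu^p+\mu),
\end{equation}
where $C_p$ depends only on $p$.

Let $X_1,\dots,X_n$ be independent with law $\rho$. For a nonempty Borel set $E\subset\X$, let $n_E$ be the number of samples in $E$. Let $\wh c_E$ be their average, or a fixed point of $E$ if $n_E=0$. Set
\[
\alpha_E=\big|\sqrt{n_E/n}-\sqrt{\rho_E}\big|,\qquad\beta_E=\sqrt{\rho_E}\,\norm{\wh c_E-c_E}.
\]

\begin{lemma}\label{lem:mom}
For every $p\ge1$, every such set $E$ and every cell $I$,
\[
\E\alpha_E^{2p}\le\frac{C}{n^p},\qquad
\E\beta_E^{2p}\le C\frac{(\diam E)^{2p}}{n^p},\qquad
\E|\wh\eps_I-\eps_I|^{2p}\le C\frac{h_I^{2p}}{n^p},
\]
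where $C$ depends only on $p$ and $a$.
\end{lemma}

\begin{proof}
Put $h=\diam E$, $\mu=n\rho_E$, $U=n_E-\mu$ and $Z=\sum_i(X_i-c_E)\one_E(X_i)$. By \eqref{eq:ros},
\[
\E|U|^{2p}\le C_p(\mu^p+\mu),\qquad \E\norm Z^{2p}\le C_ph^{2p}(\mu^p+\mu).
\]
We always have $\norm{\wh c_E-c_E}\le h$. If $\mu\le1$, then $n\alpha_E^2\le|U|$ and $n\beta_E^2\le h^2$. If $\mu>1$, then $\sqrt n\,\alpha_E\le|U|/\sqrt\mu$, and the identity $\mu(\wh c_E-c_E)=Z-U(\wh c_E-c_E)$ gives
\[
\sqrt n\,\beta_E\le\frac{\norm Z+h|U|}{\sqrt\mu}.
\]
The first two bounds follow in both cases.

The numbers $\wh\eps_I$ and $\eps_I$ are the norms of the vectors $\big(\sqrt{n_J/n}\,(\wh c_J-\wh c_I)\big)_{J\in\mathcal C(I)}$ and $\big(\sqrt{\rho_J}\,(c_J-c_I)\big)_{J\in\mathcal C(I)}$. By the triangle inequality,
\[
|\wh\eps_I-\eps_I|\le\beta_I+\sum_{J\in\mathcal C(I)}(h_I\alpha_J+\beta_J),
\]
which gives the third bound.
\end{proof}

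\end{document}
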